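# Recovering the Optimal Policy by Measuring Sharpness of Demonstrators

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations often come from people of unknown and uneven skill. The ILEED model of Beliaev et al. (2022) learns a policy jointly with their expertise, and its main guarantee is that the likelihood identifies the optimal policy when the state embeddings are known and suitably dependent. In this work, we shorten the proof of this guarantee. We assign to each action distribution one number, its *sharpness*, which noise multiplies by the expertise level. The constants that the original proof obtains by classifying competing policies and comparing demonstrators are then just ratios of sharpnesses. We also show that the discrete case, as published, needs a correction: it can fail when the optimal policy is exactly uniform at some state. Our theorem contains the published statement for continuous actions and for every discrete optimal policy without such a state, and it includes a corrected statement for the remaining case.

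## 1. Introduction

Imitation learning from several demonstrators faces a basic ambiguity. Erratic actions at a state may come from poor demonstrators imitating a decisive policy, or from good demonstrators imitating an indecisive one. Data from that state alone cannot separate the two explanations.

ILEED (Beliaev et al., 2022) resolves the ambiguity by tying expertise at different states together through embeddings. Its main theoretical result, Lemma 3.4 of that paper, gives a condition under which the resulting loss is strictly proper. The proof first characterizes all policies that become indistinguishable after noise, by composing noise maps. It next argues that the ratio of true to fitted expertise is the same for every pair of demonstrators. Only then does it obtain the constants to which the condition applies. Can we write these constants down directly?

*Our key insight is that one number per action distribution is enough.* For discrete actions, this number is the distance from the uniform distribution. For Gaussian mixtures, it is the average precision of the components. In both cases, a demonstrator with expertise $\rho$ retains exactly a fraction $\rho$ of it.

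We make two contributions:

- We give a short proof of strict properness that treats both action models together. It uses no composition of noise maps, no classification of competing policies, and no comparison between demonstrators.
- We show by a two-state example that the published discrete statement is false without a non-degeneracy assumption, which its proof uses implicitly. We state the theorem with that assumption made explicit.

## 2. Related Work

We first discuss recovery guarantees for imitation learning, and then the sources of the tools we use.

**Imitation Learning.** The model, the recovery condition and the only earlier proof we know are due to Beliaev et al. (2022, Lemma 3.4 and Appendix D). We keep the opening of their proof, strict properness of the log-loss, and its ending, linearity of the logit of expertise. We replace the argument between them. Beliaev and Pedarsani (2025) extend the approach to inverse reinforcement learning, where they obtain properness without uniqueness. Ghiasvand et al. (2026) apply the discrete noise model to language model fine-tuning. Pan et al. (2026) give conditional recovery guarantees for a different demonstrator model.

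**Estimation of Annotator Reliability.** ILEED builds on annotator models such as those of Dawid and Skene (1979) and Welinder et al. (2010). Subtracting the uniform distribution so that reliability becomes a multiplier is a standard device in this area; see Rozza et al. (2026) for a recent use. Our discrete sharpness is the norm of this centered vector.

**Identifiability of Mixtures.** A finite Gaussian mixture determines its distinct components and their weights (Teicher, 1963; Yakowitz and Spragins, 1968). This fact is what makes the continuous noise model a function of the policy, so the original argument relies on it as well. We include its short classical proof.

## 3. Joint Recovery of Policy and Expertise

In this section we recall the ILEED model, define sharpness, and state the recovery theorem.

### 3.1 Problem Setup

**Expertise Levels.** There are $m$ demonstrators. The true state embedding $f=f_\phi:\mathcal S\to\mathbb R^d$ is known and fixed. A demonstrator with embedding $\omega_i\in\mathbb R^d$ has expertise
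$$
\rho_i(s)=\sigma(\langle f(s),\omega_i\rangle)\in(0,1),
$$
where $\sigma$ is the sigmoid. We abbreviate the policy at a state by $p_s=\pi_\theta(\cdot\mid s)$.

**Action Distributions.** At state $s$, demonstrator $i$ draws an action from $N_{\rho_i(s)}\,p_s$. For a finite action set with uniform distribution $u$, the noise map is
$$
N_\rho\,p=\rho\,p+(1-\rho)\,u. \tag{1}
$$
For continuous actions, $p=\sum_j w_j\,\mathcal N(\mu_j,\Sigma_j)$ is a finite mixture with positive definite covariances, and
$$
N_\rho\,p=\sum_j w_j\,\mathcal N(\mu_j,\Sigma_j/\rho). \tag{2}
$$

**Loss.** We use the standing assumptions of Beliaev et al. (2022). The data are generated by parameters $(\theta^\star,\omega^\star)$ in the model, and every pair $(i,s)$ has positive probability. A star marks any quantity computed from the true parameters. The losses are
$$
\mathcal L(\theta,\omega)=-\mathbb E_{i,s,a}\big[\log (N_{\rho_i(s)}\,p_s)(a)\big],
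\qquad
\mathcal L_\phi(\theta)=\min_\omega\mathcal L(\theta,\omega),
$$
where $\mathcal L(\theta^\star,\omega^\star)$ is understood to be finite.

We call $\mathcal L_\phi$ **strictly proper** if $(\theta^\star,\omega^\star)$ minimizes $\mathcal L$ and every minimizer $(\theta,\omega)$ has $\pi_\theta=\pi_{\theta^\star}$. As in the original proof, parameters that define the same policy are identified, and the optimum over $\omega$ is an attained one. Appendix B shows that attainment matters.

### 3.2 Recovering the Optimal Policy from Sharpness

We define the **sharpness** of an action distribution by
$$
h(p)=\|p-u\|_1\quad\text{(discrete)},
\qquad
h(p)=\sum_j w_j\operatorname{tr}\big(\Sigma_j^{-1}\big)\quad\text{(continuous)}.
$$
The following is all we need to know about noise.

**Proposition 3.1.** *In both action models and for every $\rho\in(0,1)$, the map $N_\rho$ is injective and $h(N_\rho\,p)=\rho\,h(p)$.*

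Call a state $s$ **informative** if $h(p_s^\star)>0$. With continuous actions, every state is informative. With discrete actions, the only exceptions are states where the optimal policy is exactly uniform.

**Theorem 3.2.** *In either action model, suppose that each informative state $s_0$ admits other informative states $s_1,\dots,s_r$ and coefficients $\alpha_1,\dots,\alpha_r$ with*
$$
f(s_0)=\sum_{k=1}^r\alpha_k f(s_k), \tag{3}
$$
*for which the system*
$$
\sigma^{-1}\!\Big(\frac{\rho_i^\star(s_0)}{C_0}\Big)=\sum_{k=1}^r\alpha_k\,\sigma^{-1}\!\Big(\frac{\rho_i^\star(s_k)}{C_k}\Big),
\qquad i=1,\dots,m, \tag{4}
$$
*has no solution $C_0,\dots,C_r$ with $C_0\ne1$. Then $\mathcal L_\phi$ is strictly proper.*

Intuitively, the data reveal expertise times sharpness. A fitted policy that is $C_k$ times as sharp as the true one at $s_k$ must therefore divide the expertise levels there by $C_k$. The fitted embeddings respect Eq. 3, so these ratios solve Eq. 4, which forces $C_0=1$. The expertise at $s_0$ is then correct, and the noise can be undone. The proofs are in Appendix A.

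**Remark 3.3.** *Deleting the word "informative" from Theorem 3.2 gives Lemma 3.4 of Beliaev et al. (2022). The two statements therefore coincide in the continuous model, and in the discrete model whenever the optimal policy is nowhere uniform. Section 4 shows that the word cannot be deleted in general.*

**Summary.** Noise scales sharpness, and noise of a known level can be inverted. These two facts turn any minimizer of the loss into a solution of Eq. 4 and then identify its policy.

## 4. A Counterexample with a Uniform State

We now give a discrete instance that meets the published hypothesis and has two different minimizing policies.

**Environment and Demonstrators.** There are two actions and two states $s,t$, visited alternately, with $f(s)=2$ and $f(t)=1$. Let
$$
p_s^\star=(1,0),\qquad p_t^\star=(\tfrac12,\tfrac12).
$$
This policy is optimal if, for example, only the first action at $s$ is rewarded. Three demonstrators have embeddings $\omega_i^\star=-\log i$ for $i=1,2,3$, so that
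$$
\rho_i^\star(s)=\frac1{1+i^2},\qquad \rho_i^\star(t)=\frac1{1+i}.
$$

**The Published Hypothesis Holds.** Use the relation $f(s)=2f(t)$ at $s$, and $f(t)=\frac12f(s)$ at $t$. Since $\sigma^{-1}(z)=-\log(1/z-1)$, in either case Eq. 4 implies
$$
C_s(1+x^2)-1=\big(C_t(1+x)-1\big)^2\qquad\text{for }x=1,2,3.
$$
Two quadratics that agree at three points are equal. The linear coefficients give $2C_t(C_t-1)=0$, so $C_t=1$, as the constants are nonzero. The leading coefficients then give $C_s=1$.

**Recovery Fails.** Let the policy class also contain
$$
p_s=(\tfrac56,\tfrac16),\qquad p_t=(\tfrac12,\tfrac12).
$$
Take $\omega_i=\frac12\sigma^{-1}\big(\frac32\rho_i^\star(s)\big)$, which is defined because $\rho_i^\star(s)\le\frac12$. At $s$, demonstrator $i$ now picks the first action with probability
$$
\tfrac12+\tfrac13\rho_i(s)=\tfrac12+\tfrac12\rho_i^\star(s),
$$
exactly as under the true parameters. At $t$, every demonstrator acts uniformly under both sets of parameters. Hence the incorrect policy also minimizes the loss.

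The step of the original proof that fails here is the claim that $\rho_i^\star(t)/\rho_i(t)$ is independent of $i$. At a uniform state, the actions say nothing about expertise.

## 5. Discussion

**Summary.** We derived the ILEED recovery guarantee from a scaling identity for one number. The argument also recovers the expertise levels at every informative state. It applies to any injective noise maps that scale a nonnegative function $h$, provided $h$ vanishes on at most one distribution.

**Limitations and Future Work.** The original proof is already elementary, and our simplification concerns its central step. We do not prove the published discrete statement at uniform states, since it is false there. Like the original, our result assumes known state embeddings and concerns the population loss. Finite-sample guarantees would need a quantitative form of the condition on Eq. 4.

## References

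Beliaev, M. and Pedarsani, R. Inverse reinforcement learning by estimating expertise of demonstrators. *AAAI*, 2025. arXiv:2402.01886.

Beliaev, M., Shih, A., Ermon, S., Sadigh, D., and Pedarsani, R. Imitation learning by estimating expertise of demonstrators. *ICML*, 2022. arXiv:2202.01288.

Dawid, A. P. and Skene, A. M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1):20–28, 1979.

Ghiasvand, S., Beliaev, M., Alizadeh, M., and Pedarsani, R. REALM: Reliable expertise-aware language model fine-tuning from noisy annotations. arXiv:2604.17289, 2026.

Kullback, S. and Leibler, R. A. On information and sufficiency. *Annals of Mathematical Statistics*, 22(1):79–86, 1951.

Pan, C., Lu, N., Arulkumaran, K., and Hughes, J. Imitating the imperfect: Offline-to-online robust imitation learning from heterogeneous demonstrators. arXiv:2611.16020, 2026.

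Rozza, A., Mambelli, D., Motta, S., and Taresch, J. A jury, not an electorate: Label-free reliability estimation for ensembles of language models. arXiv:2610.21085, 2026.

Teicher, H. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34(4):1265–1269, 1963.

Welinder, P., Branson, S., Belongie, S., and Perona, P. The multidimensional wisdom of crowds. *NeurIPS*, 2010.

Yakowitz, S. J. and Spragins, J. D. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39(1):209–214, 1968.

## Appendix A. Proofs

**Proof of Proposition 3.1**

The map $N_\rho$ multiplies $p-u$ by $\rho$ in the discrete model. In the continuous model it multiplies each $\Sigma_j^{-1}$ by $\rho$ and fixes the weights and means. Either operation multiplies $h$ by $\rho$ and is undone by dividing by $\rho$. ∎

**Proof of Theorem 3.2**

The excess loss is
$$
\mathcal L(\theta,\omega)-\mathcal L(\theta^\star,\omega^\star)
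=\mathbb E_{i,s}\,\mathrm{KL}\big(N_{\rho_i^\star(s)}\,p_s^\star\ \big\|\ N_{\rho_i(s)}\,p_s\big).
$$
A KL divergence is nonnegative and vanishes only for equal distributions (Kullback and Leibler, 1951). So the true parameters are a minimizer, and any minimizer $(\theta,\omega)$ satisfies, for all $i$ and $s$,
$$
N_{\rho_i(s)}\,p_s=N_{\rho_i^\star(s)}\,p_s^\star,
\qquad\text{and hence}\qquad
\rho_i(s)\,h(p_s)=\rho_i^\star(s)\,h(p_s^\star). \tag{5}
$$

Fix a state $s_0$. If it is not informative, Eq. 5 gives $h(p_{s_0})=0$, so $p_{s_0}=u=p_{s_0}^\star$. Otherwise take $s_1,\dots,s_r$ from the hypothesis and set
$$
C_k=h(p_{s_k})/h(p_{s_k}^\star),\qquad k=0,\dots,r.
$$
By Eq. 5, $C_k>0$ and $\rho_i^\star(s_k)/C_k=\rho_i(s_k)$. Thus Eq. 4 holds, being the inner product of Eq. 3 with $\omega_i$. Therefore $C_0=1$, that is, $\rho_i(s_0)=\rho_i^\star(s_0)$. Cancelling the injective map $N_{\rho_i(s_0)}$ in Eq. 5 gives $p_{s_0}=p_{s_0}^\star$. ∎

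**Proof that the continuous definitions are unambiguous**

Both Eq. 2 and $h$ are written in terms of mixture components, and neither changes when repeated components are merged. It therefore suffices that distinct Gaussian densities are linearly independent. We recall the classical argument, in the spirit of Teicher (1963) and Yakowitz and Spragins (1968).

Distinct Gaussian densities are positive multiples of $e^{q_j}$, for distinct polynomials $q_j$ with $q_j(0)=0$. Suppose a nonempty finite sum $\sum_jc_je^{q_j}$ vanishes, with every $c_j\ne0$. Choose $v$ at which the nonzero polynomial $\prod_{j<l}(q_j-q_l)$ does not vanish. For $j\ne l$, the polynomial $q_j(tv)-q_l(tv)$ is zero at $t=0$ and nonzero at $t=1$, so it tends to $\pm\infty$ as $t\to\infty$. Hence one term $e^{q_l(tv)}$ dominates all the others. Dividing the sum by it and letting $t\to\infty$ gives $c_l=0$, a contradiction. ∎

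## Appendix B. Concrete Example of an Unattained Optimum

This example is not used in the proofs. It shows that the optimum over $\omega$ cannot be relaxed to an infimum of the loss, in either the published statement or ours.

Take the continuous model with three states, $p^\star_s=\mathcal N(0,1)$ at each of them, and
$$
f(s_0)=(1,1),\qquad f(s_1)=(1,0),\qquad f(s_2)=(0,1).
$$
Write a demonstrator embedding as $(-\log x,-\log y)$. Let the three true demonstrators have $(x,y)=(1,1)$, $(\frac43,2)$ and $(\frac32,3)$.

**The Hypothesis Holds.** At each state use the relation $f(s_0)=f(s_1)+f(s_2)$, suitably rearranged. Eq. 4 then says that, at all three points,
$$
C_0(1+xy)-1=\big(C_1(1+x)-1\big)\big(C_2(1+y)-1\big),
$$
with both factors on the right positive. The points are not collinear, so the only combinations of $xy,x,y,1$ that vanish on them are the multiples $\lambda(xy+x-2y)$. Matching coefficients of the left side minus the right side gives
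$$
C_0-C_1C_2=\lambda,\quad C_1(1-C_2)=\lambda,\quad C_2(1-C_1)=-2\lambda,\quad C_1+C_2=2-\lambda.
$$
It follows that $C_0=C_1=1+\lambda$, $C_2=1-2\lambda$ and $\lambda(1+2\lambda)=0$. The root $\lambda=-\frac12$ is excluded, since it makes the first factor zero at $x=1$. So all three constants equal $1$.

**The Infimum Does Not Identify the Policy.** Consider the centered Gaussian policy with variances $(2,2,\frac12)$ at $(s_0,s_1,s_2)$. Fit the demonstrators with $(x,y)=(\varepsilon,3)$, $(\frac16,5)$ and $(\frac14,7)$. Their action variances are:

| Demonstrator | True | Fitted |
|---|---|---|
| 1 | $(2,\ 2,\ 2)$ | $(2+6\varepsilon,\ 2+2\varepsilon,\ 2)$ |
| 2 | $(11/3,\ 7/3,\ 3)$ | $(11/3,\ 7/3,\ 3)$ |
| 3 | $(11/2,\ 5/2,\ 4)$ | $(11/2,\ 5/2,\ 4)$ |

As $\varepsilon\downarrow0$, the loss of this incorrect policy tends to the minimum. By Theorem 3.2, no choice of $\omega$ attains it.
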